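# A Sharp Comparison of SGD and Ridge Regression in Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare stochastic gradient descent (SGD) and Ridge regression in one-round graph neural networks with a linear, leaky ReLU or ReLU readout. The main theorem of Su and Wu (2025) favors SGD when the spectrum decays fast enough and Ridge when it decays slowly enough, with unspecified thresholds and constants. We prove that no decay condition is needed for the first claim. On every instance, tuned SGD has asymptotically at most twice the excess risk of tuned Ridge, and the factor 2 is optimal. A finite-sample version holds for every penalty. For eigenvalues $i^{-\beta}$ we compute the exact limit of the ratio of the tuned risks. At fixed target smoothness below the saturation point of Ridge, this limit crosses one exactly once: SGD is better for slow decay and Ridge for fast decay. We also show that the second claim fails in general, and prove a corrected form that is sharp up to a logarithmic factor. The features need only moment conditions, together with sign symmetry when the readout is nonlinear.

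## 1 Introduction

A graph neural network (GNN) mixes vertex features along edges before making a prediction. The graph thus shapes the covariance of the data seen by a learning algorithm, and may decide which algorithm generalizes best.

Su and Wu (2025) study this effect for tail-averaged SGD and Ridge, modeling the graph by eigenvalues $i^{-\beta}$. Their main theorem (Theorem 4.3 there) has two halves. For large enough $\beta$ and sample size $N$, SGD matches Ridge up to a constant. For small $\beta$, Ridge matches SGD up to a constant. They accordingly recommend SGD for fast decay and Ridge for slow decay.

**Existing Gap.** That theorem locates no threshold, and a comparison up to unspecified constants cannot identify a winner. The strongest other comparisons concern linear readouts. They require special feature distributions (Zou et al., 2021), or they modify SGD, restrict the penalty and lose logarithmic factors (Kahalé, 2026). This leaves the following question.

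> *By exactly how much can Ridge beat SGD, and for which spectra does it do so?*

**Contribution.**

1. We show that SGD is asymptotically within the optimal factor 2 of Ridge for **every** spectrum. For every sample size, the worst-case ratio is at most of order $1+R^2\|\theta^*\|^2/\sigma^2$, and this order is attained (Theorem 4.3). Here $R$ is the feature radius, $\theta^*$ the true parameter and $\sigma^2$ the noise variance.
2. For power-law spectra we find the exact limiting ratio and the unique exponent at which the winner changes (Theorem 4.4). For nearly flat spectra we give a corrected second half (Theorem 4.5).
3. These results rest on risk profiles with exact leading constants (Theorems 4.1 and 4.2). They include a Ridge lower bound valid for all penalties and a dimension-free linearization of Ridge with a ReLU readout.

## 2 Related Work

**Theoretical Understanding of GNNs.** Awasthi et al. (2021) analyze the convergence of gradient descent on GNNs. Chen et al. (2026) bound the risk of semi-supervised GNN regression. We work in the model of Su and Wu (2025).

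**Excess Risk of Learning Algorithms.** The closest comparison is that of Zou et al. (2021), for linear regression with Gaussian-type or one-hot features. In the Gaussian case, SGD matches Ridge up to an unspecified constant after inflating the sample size, or under conditions on the signal. We borrow their pairing of the stepsize with the inverse penalty, and we adapt their two-dimensional example.

Kahalé (2026) uses our moment condition. He shows that SGD with an initial regularized phase is within a factor $\log^2N$ of Ridge when $\lambda\gtrsim R^2$, and he proves a Ridge lower bound along the way. Theorem 4.3 treats unmodified SGD, all $\lambda>0$ and nonlinear readouts, and finds the best constant. Its finite-sample form involves $\|\theta^*\|$, so it does not subsume these two results when that norm is very large.

Wu et al. (2025) and Kim et al. (2026) prove dominance results for batch methods. Risk bounds for the individual algorithms appear in Tsigler and Bartlett (2023), Zou et al. (2023) and Zhao et al. (2026).

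Our SGD proof uses the covariance recursion of Bach and Moulines (2013) and Jain et al. (2018). The use of symmetry to handle ReLU is from Wu et al. (2023). Lemma B.1 is an operator counterpart of a trace inequality of Mourtada and Rosasco (2022), and shares their use of the Sherman–Morrison formula. Our nonlinear analysis uses leave-one-out stability (Bousquet and Elisseeff, 2002). It is classical that averaging half the iterates doubles the variance in fixed dimension. Our contribution is that no instance is asymptotically worse.

**Power-law Spectra.** Exact leading constants for linear batch estimators are given by Cheng and Montanari (2024), Li et al. (2024) and Velikanov et al. (2024). The saturation of Ridge on smooth targets is also known; see Wu et al. (2025).

## 3 Preliminaries

**Notation.** We write $\langle u,w\rangle_M=u^\top Mw$ and $\|u\|_M^2=\langle u,u\rangle_M$. The constants $C$, $c_0$ and those in $\lesssim$ are absolute unless stated otherwise. The sample size $N=2n$ is even.

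**One-round Graph Neural Network.** Let $G$ be a graph matrix and $X$ a feature matrix. The aggregated feature $m$ is a random row of $G\circ X$, taking values in a separable Hilbert space of dimension $d\le\infty$. Its second moment $M=\mathbb E[mm^\top]$ is positive definite with finite trace. The eigenvalues of $M$ are $\mu_1\ge\mu_2\ge\cdots$, with eigenvectors $e_i$, and $\theta_i^*=e_i^\top\theta^*$. The response is
$$y=\phi(m^\top\theta^*)+\epsilon,\qquad \phi(t)=\kappa t+(1-\kappa)|t|,\qquad \kappa\in[\tfrac12,1].$$
Thus $\kappa=1/2$ is ReLU and $\kappa=1$ is the linear readout. Every such $\phi$ is nondecreasing and 1-Lipschitz. We observe $N$ independent copies of $(m,y)$. As in the proof of Su and Wu, the exponent $\beta$ describes the eigenvalues of $M$.

**Assumption 3.1.** $\mathbb E[\|m\|^2mm^\top]\preceq R^2M$.

**Assumption 3.2.** $\mathbb E[\epsilon\mid m]=0$ and $\mathbb E[\epsilon^2\mid m]=\sigma^2>0$.

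**Assumption 3.3 (only if $\kappa<1$).** The vectors $m$ and $-m$ have the same law. For some $\alpha<\infty$, we have $\mathbb E[\epsilon^4\mid m]\le\alpha\sigma^4$ and $\mathbb E(m^\top u)^4\le\alpha\|u\|_M^4$ for all $u$.

These assumptions hold throughout. Assumption 3.1 implies $\mu_1\le R^2$. It follows from the fourth-moment condition of Su and Wu, as does the bound on $\mathbb E(m^\top u)^4$. It also holds for the rows of $GX$ on any finite graph whose vertex features have norm at most one, with $R=\max_j\sum_k|G_{jk}|$.

Su and Wu state only an upper bound on the noise, and do not state symmetry. Their proofs use a fixed noise variance and a lemma of Wu et al. (2023) that requires a symmetry condition. Our assumptions give
$$\mathbb E[\phi(m^\top\theta)m]=\kappa M\theta\qquad\text{for every }\theta.\tag{1}$$

**Learning Problem.** The excess risk is $\Delta(\theta)=\frac12\mathbb E(\phi(m^\top\theta)-\phi(m^\top\theta^*))^2$. For an estimator $\hat\theta$, put
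$$\bar\Delta(\hat\theta)=\mathbb E\Delta(\hat\theta),\qquad \mathcal R(\hat\theta)=\mathbb E\|\hat\theta-\theta^*\|_M^2,\qquad c_\kappa=\tfrac12\big(\kappa^2+(1-\kappa)^2\big).$$
Lemma A.1 gives $c_\kappa\mathcal R/2\le\bar\Delta\le c_\kappa\mathcal R$. When $\kappa=1$, we have $\bar\Delta=\mathcal R/2$.

## 4 Main Results

**Result Overview.** Section 4.1 reduces each risk to a sum over the spectrum. Section 4.2 compares these sums. All proofs are in the appendices.

### 4.1 Excess Risk Profiles of the Learning Algorithms

**SGD.** We use the update of Su and Wu, also known as GLM-tron (Kakade et al., 2011):
$$\theta_0=0,\qquad \theta_t=\theta_{t-1}-\gamma\big(\phi(m_t^\top\theta_{t-1})-y_t\big)m_t,\qquad \theta_{\rm sgd}(\gamma)=\frac1n\sum_{t=n}^{N-1}\theta_t.$$
With $a=1-x$, define
$$b_N(x)=\frac1n\sum_{t=n}^{N-1}a^t,\qquad w_s(x)=a^{(n-s)_+}-a^{N-s},\qquad v_N(x)=\frac2n\sum_{s=1}^{N-1}w_s(x)^2,$$
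$$B_{\rm sgd}=\sum_i\mu_i\theta_i^{*2}\,b_N(\gamma\kappa\mu_i)^2,\qquad V_{\rm sgd}=\frac{\sigma^2}{\kappa^2N}\sum_iv_N(\gamma\kappa\mu_i).$$

**Theorem 4.1 (Risk Profile of SGD).** *For every $\gamma>0$, $\mathcal R(\theta_{\rm sgd}(\gamma))\ge B_{\rm sgd}+V_{\rm sgd}$. If $\gamma R^2\le1/2$, then*
$$\mathcal R(\theta_{\rm sgd}(\gamma))\le B_{\rm sgd}+\frac{V_{\rm sgd}}{1-\gamma R^2}+\frac{8R^2\|\theta^*\|^2}{N}.$$
*For a fixed instance with $d<\infty$ and fixed $\gamma$, the last term can be replaced by $O(N^{-2})$.*

**Ridge Regression.** Let $A=\sum_im_im_i^\top$ and $S=\sum_i\epsilon_im_i$. Su and Wu use the estimator $(A+\lambda I)^{-1}\sum_iy_im_i$. With a ReLU readout it is inconsistent for every $\theta^*\ne0$, however $\lambda$ is tuned (Remark B.2). Read literally, their first half is then immediate and their second half is false. We therefore compare SGD with two consistent versions:
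$$\theta_{\rm ls}(\lambda)=(\kappa A+\lambda I)^{-1}\sum_iy_im_i,$$
$$\theta_{\rm mr}(\lambda)=\arg\min_\theta\ \sum_i\big[\Phi(m_i^\top\theta)-y_im_i^\top\theta\big]+\frac\lambda2\|\theta\|^2,\qquad \Phi'=\phi.$$
The *least-squares Ridge* $\theta_{\rm ls}$ is their estimator at penalty $\lambda/\kappa$, multiplied by $1/\kappa$. The *matched Ridge* $\theta_{\rm mr}$ penalizes the convex loss that SGD descends, the matching loss of Auer et al. (1995). **For $\kappa=1$ both are ordinary Ridge.**

Put $K_\lambda=\kappa NM+\lambda I$ and $Z_\lambda=K_\lambda^{-1}(S-\lambda\theta^*)$. With $u_i=\kappa N\mu_i/\lambda$, the Ridge profile is
$$P(\lambda):=\mathbb E\|Z_\lambda\|_M^2=\underbrace{\sum_i\frac{\mu_i\theta_i^{*2}}{(1+u_i)^2}}_{B(\lambda)}+\underbrace{\frac{\sigma^2}{\kappa^2N}\sum_i\frac{u_i^2}{(1+u_i)^2}}_{V(\lambda)}.$$

**Theorem 4.2 (Risk Profile of Ridge).**

*(i) For every $\lambda>0$ and $\Lambda\ge\lambda+R^2$, we have $\mathcal R(\theta_{\rm ls}(\lambda))\ge V(\Lambda)$ and*
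$$\sqrt{\mathcal R(\theta_{\rm ls}(\lambda))}\ge\sqrt{P(\Lambda)}-\|\theta^*\|\sqrt{2(\Lambda-\lambda)/N}.$$

*(ii) Let $\tau=\frac{R^2}{\lambda}\big(1+\sigma^2\operatorname{tr}(MK_\lambda^{-1})/P(\lambda)\big)$. If $\tau\le c_0$, then*
$$\mathbb E\|\theta_{\rm mr}(\lambda)-\theta^*-Z_\lambda\|_M^2\le C\sqrt\tau\,P(\lambda).$$

### 4.2 Graph Structure and Learning Performance

Our main theorem places no condition on the spectrum.

**Theorem 4.3 (Every Graph).**

*(a) For every $N$, $\lambda>0$ and $\delta\in(0,\frac12]$, the stepsize $\gamma=1/(\lambda+R^2/\delta)$ satisfies*
$$\sqrt{\mathcal R(\theta_{\rm sgd}(\gamma))}\le\sqrt{\frac{2\,\mathcal R(\theta_{\rm ls}(\lambda))}{(1-\delta)^5}}+\frac{14R\|\theta^*\|}{\sqrt{\delta N}}.$$

*(b) For every $N$,*
$$\inf_{\gamma>0}\bar\Delta(\theta_{\rm sgd}(\gamma))\le C\Big(1+\frac{R^2\|\theta^*\|^2}{\sigma^2}\Big)\inf_{\lambda>0}\bar\Delta(\theta_{\rm ls}(\lambda)).$$

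*(c) For every fixed instance with $\theta^*\neq0$,*
$$\limsup_{N\to\infty}\frac{\inf_{\gamma>0}\bar\Delta(\theta_{\rm sgd}(\gamma))}{\inf_{\lambda>0}\bar\Delta(\theta_{\rm ls}(\lambda))}\le2.$$

*Already for $\kappa=1$, the constant 2 in (a) and (c) cannot be lowered, and the linear dependence on $R^2\|\theta^*\|^2/\sigma^2$ in (b) cannot be improved.*

**Power-law vs. Regular Spectra.** Next let $d=\infty$ and
$$\mu_i=i^{-\beta},\qquad \mu_i\theta_i^{*2}=c_*\,i^{-1-\beta p},\qquad c_*>0,\quad\beta>1,\quad p>1.\tag{2}$$
The last two conditions say exactly that $\operatorname{tr}M$ and $\|\theta^*\|$ are finite. A larger $p$ means a smoother target. For $t,t'$ independent and uniform on $[\frac12,1]$, define
$$\mathcal B(p)=\frac{\mathbb E(t+t')^{-p}}{\Gamma(2-p)}\quad(p<2),\qquad \mathcal V(q)=\frac{2^{1-q}-2+6(3/2)^q-2^{2+q}}{(1-q)\,\Gamma(2+q)},$$
and set $\mathcal B(p)=0$ for $p\ge2$.

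**Theorem 4.4 (Exact Effect of Spectral Decay).** *Assume (2) and put $q=1/\beta$. Fix any $\lambda_0>0$; if $\kappa=1$, then $\lambda_0=0$ is also allowed. Then*
$$\lim_{N\to\infty}\frac{\inf_{\gamma>0}\bar\Delta(\theta_{\rm sgd}(\gamma))}{\inf_{\lambda>\lambda_0}\bar\Delta(\theta_{\rm mr}(\lambda))}=\rho(\beta,p):=\mathcal B(p)^{\frac q{p+q}}\,\mathcal V(q)^{\frac p{p+q}}.$$
*For each $p\in(1,2)$ there is a unique $\beta^*(p)\in(1,\infty)$ such that $\rho<1$ for $\beta<\beta^*(p)$ and $\rho>1$ for $\beta>\beta^*(p)$. For such $p$, $\rho\to2$ as $\beta\to\infty$.*

The limit does not depend on the readout, the noise level or the feature law beyond (2). For example, $\beta^*(3/2)\approx1.65$. At fixed $p<2$, the ordering is the reverse of the one Su and Wu recommend. For $p\ge2$, Ridge is within no constant factor of SGD for any $\beta>1$.

Exponents $\beta\le1$ require finite $d$. The next theorem shows how small $\beta$ must then be.

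**Theorem 4.5 (Nearly Flat Spectra).** *Let $d<\infty$ and $\chi=\mu_1/\mu_d$. Suppose $0<\delta\le c_0/3$ and $N\ge R^2/(\delta\mu_d)$. For every $\gamma\in(0,1/\mu_1]$ there is a $\lambda>0$ with*
$$\sqrt{\mathcal R(\theta_{\rm mr}(\lambda))}\le(1+C\delta^{1/4})\,\chi\sqrt{\mathcal R(\theta_{\rm sgd}(\gamma))}+\frac{CR\|\theta^*\|}{\sqrt{\delta N}}.$$
*Conversely, let $\kappa=1$ and $\mu_i=i^{-\beta}$ with $0\le\beta\le1/4$, so that $\chi=d^\beta$. For all large $N$ there is a $\theta^*$ of norm $O(N^{-1/2})$ for which tuned Ridge has at least $\chi^2/(C\log^2(e\chi))$ times the excess risk of tuned SGD.*

In this range, the second half of the theorem of Su and Wu thus holds with an absolute constant, up to the displayed remainder, exactly when $\beta\log d=O(1)$.

## 5 Conclusion and Discussion

### 5.1 Conclusion

No spectrum lets least-squares Ridge beat SGD by more than a factor 2 in the limit. For power laws, the winner is decided jointly by the decay of the spectrum and the smoothness of the target, through an explicit formula.

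### 5.2 Future Work

Our samples are independent, and the graph enters only through the law of $m$. We do not derive spectral decay from a degree distribution. Nonlinear readouts require symmetry. For those readouts, we have not extended Theorem 4.3 to matched Ridge, or Theorem 4.4 to penalties tending to zero.

## References

- Auer, Herbster, Warmuth (1995). Exponentially many local minima for single neurons. NIPS.
- Awasthi, Das, Gollapudi (2021). A convergence analysis of gradient descent on graph neural networks. NeurIPS.
- Bach, Moulines (2013). Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). NIPS.
- Bousquet, Elisseeff (2002). Stability and generalization. JMLR.
- Chen, Donnat, Klopp, Schmidt-Hieber (2026). Semi-supervised learning on graphs using graph neural networks. arXiv:2602.17115.
- Cheng, Montanari (2024). Dimension free ridge regression. arXiv:2210.08571.
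- Jain, Kakade, Kidambi, Netrapalli, Sidford (2018). Parallelizing stochastic gradient descent for least squares regression. JMLR.
- Kahalé (2026). Stochastic gradient descent with initial regularization. arXiv:2608.22953.
- Kakade, Kalai, Kanade, Shamir (2011). Efficient learning of generalized linear and single index models with isotonic regression. NIPS.
- Kim, Fu, Bartlett, Lee, Wu (2026). Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
- Li, Gan, Shi, Lin (2024). Generalization error curves for analytic spectral algorithms under power-law decay. arXiv:2401.01599.
- Mourtada, Rosasco (2022). An elementary analysis of ridge regression with random design. arXiv:2203.08564.
- Su, Wu (2025). On the interplay between graph structure and learning algorithms in graph neural networks. ICML; arXiv:2508.14338.
- Tsigler, Bartlett (2023). Benign overfitting in ridge regression. JMLR.
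- Velikanov, Panov, Yarotsky (2024). Generalization error of spectral algorithms. ICLR.
- Wu, Zou, Chen, Braverman, Gu, Kakade (2023). Finite-sample analysis of learning high-dimensional single ReLU neuron. ICML.
- Wu, Bartlett, Kakade, Lee, Yu (2025). Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.
- Zhao, Li, Gu (2026). Settling the burn-in gap: sharp risk bounds for tail-averaged SGD in linear regression. arXiv:2611.13383.
- Zou, Wu, Braverman, Gu, Foster, Kakade (2021). The benefits of implicit regularization from SGD in least squares problems. NeurIPS.
- Zou, Wu, Braverman, Gu, Kakade (2023). Benign overfitting of constant-stepsize SGD for linear regression. JMLR.

## A Excess Risk of SGD

### A.1 Preliminary Lemmas

For ReLU, part (i) below is the landscape lemma of Wu et al. (2023). Part (ii) removes its factor of two in the limit. It is the only place where the fourth moments in Assumption 3.3 are used.

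**Lemma A.1.** *(i) $\frac12c_\kappa\|\theta-\theta^*\|_M^2\le\Delta(\theta)\le c_\kappa\|\theta-\theta^*\|_M^2$.*

*(ii) Fix an instance. For each $N$, let $\eta=\hat\theta-\theta^*$ be the error of an estimator. Let $Z=z+\sum_s\epsilon_sU_sm_s$, where the vector $z$ and the bounded operators $U_s$ are deterministic and may depend on $N$. Suppose*
$$0<P_N:=\mathbb E\|Z\|_M^2\to0,\qquad \mathbb E\langle\eta,Z\rangle_M\ge(1-o(1))P_N.$$
*Then $\bar\Delta(\hat\theta)\ge(1-o(1))c_\kappa P_N$. In particular, if $0<P_N\to0$ and $\mathbb E\|\eta-Z\|_M^2=o(P_N)$, then $\bar\Delta(\hat\theta)\sim c_\kappa P_N$.*

*Proof.* For $\kappa=1$, (i) is trivial and (ii) is Cauchy–Schwarz. Let $\kappa<1$. Symmetry removes the cross term in $\Delta$, so with $\eta=\theta-\theta^*$,
$$2\Delta(\theta)=\kappa^2\|\eta\|_M^2+(1-\kappa)^2\,\mathbb E\big(|m^\top\theta|-|m^\top\theta^*|\big)^2.$$
This gives (i).

The last integrand equals $(m^\top\eta)^2$ unless $0<|m^\top\theta^*|<|m^\top\eta|$. If $\|\eta\|_M\le r$, that event has probability at most
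$$\pi(r)=\Pr(0<|m^\top\theta^*|\le\sqrt r)+r,$$
and $\pi(r)\to0$ as $r\to0$. By Cauchy–Schwarz and the fourth-moment bound,
$$\Delta(\theta)\ge c_\kappa\big(1-\sqrt{\alpha\pi(r)}\big)\|\eta\|_M^2\qquad\text{if }\|\eta\|_M\le r.\tag{3}$$

For (ii), Minkowski's inequality gives $\mathbb E\|\epsilon U_sm\|_M^4\le\alpha^2(\mathbb E\|\epsilon U_sm\|_M^2)^2$. Independent centered vectors satisfy
$$\mathbb E\Big\|\sum_s X_s\Big\|^4\le\sum_s\mathbb E\|X_s\|^4+3\Big(\sum_s\mathbb E\|X_s\|^2\Big)^2.$$
Hence $\mathbb E\|Z\|_M^4=O(P_N^2)$.

By (i), we need only consider those $N$ with $\mathbb E\|\eta\|_M^2\le2P_N$. The event $\Omega=\{\|\eta\|_M>P_N^{1/4}\}$ then has probability $o(1)$. Hölder's inequality gives
$$\mathbb E\big[|\langle\eta,Z\rangle_M|\mathbf 1_\Omega\big]\le\sqrt{2P_N}\,\big(\mathbb E\|Z\|_M^4\,\Pr(\Omega)\big)^{1/4}=o(P_N).$$
Cauchy–Schwarz now yields $\mathbb E[\|\eta\|_M^2\mathbf 1_{\Omega^c}]\ge(1-o(1))P_N$. Apply (3) with $r=P_N^{1/4}$. The last assertion follows by combining this with the upper bound in (i). ∎

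For $u=2z>0$, define the limiting filters
$$b(u)=\frac{e^{-z}(1-e^{-z})}z=2\int_{1/2}^1e^{-ut}\,dt,$$
$$v(u)=2\int_0^1\big[(1-e^{-zt})^2+(1-e^{-z})^2e^{-2zt}\big]dt=2-\frac{2(1-e^{-z})+e^{-2z}(1-e^{-z})^2}{z}.$$
The function $v$ is positive and continuous, with $v(u)\sim2u^2/3$ at zero and $v(\infty)=2$.

**Lemma A.2.** *(i) $v(u)\le2u^2/(1+u)^2$ for all $u>0$.*

*(ii) Let $0<x\le\delta<1$, $u=Nx$ and $\tilde u=-N\log(1-x)\in[u,u/(1-\delta)]$. Then*
$$b_N(x)=\frac{\tilde u}{u}b(\tilde u),\qquad \Big(1-\frac3n\Big)v(\tilde u)\le v_N(x)\le\frac{v(\tilde u)}{(1-\delta)^2},$$
$$b_N(x)^2\le e^{-u}\le\frac2{(1+u)^2},\qquad v_N(x)\le\frac2{(1-\delta)^4}\cdot\frac{u^2}{(1+u)^2}.$$

*(iii) $v_N\ge(1-b_N)^2$.*

*Proof.* (i) The integrand defining $v$ is at most $z^2t^2+z^2$, so $v\le2u^2/3$. This suffices when $z\le0.3$, because then $(1+u)^2\le3$. For $z\ge0.3$,
$$e^z(1+3z)\ge1+4z+\tfrac72z^2+\tfrac53z^3\ge(1+2z)^2.$$
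Therefore
$$v\le2-\frac2z(1-e^{-z})\le2-\frac2z\Big(1-\frac{1+3z}{(1+2z)^2}\Big)=\frac{2u^2}{(1+u)^2}.$$

(ii) The claims on $b_N$ follow from $b_N=a^n(1-a^n)/(nx)\le a^n$ and $a^n=e^{-\tilde u/2}$. Splitting the sum defining $v_N$ at $s=n$ gives
$$v_N(x)=\frac2n\sum_{j=0}^{n-1}\big[(1-a^j)^2+(1-a^n)^2a^{2j}\big].$$
Replacing the sum by an integral over $[0,n]$ gives $v(\tilde u)$. Each summand is at most $a^{-2}$ times its integral over $[j,j+1]$, which proves the upper bound.

The sum falls short of the integral by at most $(1-a^n)^2$. Concavity of $1-a^t$ gives $\int_0^n(1-a^t)^2dt\ge n(1-a^n)^2/3$, which proves the lower bound. The final inequality follows from (i).

(iii) The same splitting gives $\sum_sw_s=n(1-b_N)$. Apply Cauchy–Schwarz. ∎

### A.2 Proof of Theorem 4.1

Let
$$\eta_t=\theta_t-\theta^*,\qquad g_t=\phi(m_t^\top\theta_{t-1})-\phi(m_t^\top\theta^*),\qquad \zeta_t=g_tm_t-\kappa M\eta_{t-1}.$$
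Since $|g_t|\le|m_t^\top\eta_{t-1}|$, Assumption 3.1 and induction show that these variables are square integrable. The update reads
$$\eta_t=(I-\gamma\kappa M)\eta_{t-1}+\gamma(\epsilon_tm_t-\zeta_t).$$
By (1) and Assumption 3.2, the vectors $\epsilon_tm_t$ and $\zeta_t$ are martingale differences, and are uncorrelated with each other.

Let $U_s=\frac\gamma n\sum_{t=\max(n,s)}^{N-1}(I-\gamma\kappa M)^{t-s}$. Its eigenvalues are $w_s(\gamma\kappa\mu_i)/(n\kappa\mu_i)$. Unrolling the recursion gives
$$\theta_{\rm sgd}-\theta^*=Z-\sum_sU_s\zeta_s,\qquad Z=-b_N(\gamma\kappa M)\theta^*+\sum_s\epsilon_sU_sm_s.$$
By orthogonality,
$$\mathbb E\|Z\|_M^2=B_{\rm sgd}+V_{\rm sgd},\qquad \mathcal R(\theta_{\rm sgd})-\mathbb E\|Z\|_M^2=\mathbb E\|\theta_{\rm sgd}-\theta^*-Z\|_M^2=\sum_s\mathbb E\|U_s\zeta_s\|_M^2.\tag{4}$$
This proves the lower bound.

Now let $\gamma R^2\le1/2$. Put $\Sigma_t=\mathbb E[\eta_t\eta_t^\top]$ and $\mathcal M(H)=\mathbb E[(m^\top Hm)mm^\top]$. Then
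$$\mathbb E[\zeta_t\zeta_t^\top]\preceq\mathcal M(\Sigma_{t-1}),\qquad \Sigma_t\preceq\mathcal T\Sigma_{t-1}+\gamma^2\sigma^2M,$$
where
$$\begin{aligned}\mathcal TH&=H-\gamma\kappa(MH+HM)+\gamma^2\mathcal M(H)\\&=\mathbb E[(I-\gamma\kappa mm^\top)H(I-\gamma\kappa mm^\top)]+\gamma^2(1-\kappa^2)\mathcal M(H).\end{aligned}$$
The second form shows that $\mathcal T$ preserves order.

Let $c=\gamma\sigma^2/(2\kappa-\gamma R^2)$. Since $\mathcal M(I)\preceq R^2M$, we have $\mathcal T(cI)+\gamma^2\sigma^2M\preceq cI$. By induction,
$$\Sigma_t\preceq cI+H_t,\qquad H_t=\mathcal T^t(\theta^*\theta^{*\top}).$$
For $H\succeq0$ we have $\operatorname{tr}\mathcal M(H)\le R^2\operatorname{tr}(MH)$. Hence $\operatorname{tr}H_{t+1}\le\operatorname{tr}H_t-\frac\gamma2\operatorname{tr}(MH_t)$, and so $\sum_t\operatorname{tr}(MH_t)\le2\|\theta^*\|^2/\gamma$. The last sum in (4) is therefore at most
$$\frac{cR^2}{\sigma^2}V_{\rm sgd}+\frac{2R^2\|\theta^*\|^2}{\gamma}\max_s\|U_sMU_s\|.$$

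Here $cR^2/\sigma^2\le\gamma R^2/(1-\gamma R^2)$. Since $0\le w_s(x)\le\min(1,nx)$, we have $\|U_sMU_s\|\le\gamma/(n\kappa)\le4\gamma/N$. If $d<\infty$, we also have $\|U_sMU_s\|\le1/(n^2\kappa^2\mu_d)$. This proves both upper bounds. ∎

## B Excess Risk of Ridge

### B.1 Least-squares Ridge

Write $Q_t=tK_t^{-1}$, which increases with $t$, and $Q=\lambda\,\mathbb E(\kappa A+\lambda I)^{-1}$.

**Lemma B.1.** *For every $\lambda>0$, $Q_\lambda\preceq Q\preceq Q_{\lambda+\kappa R^2}$.*

*Proof.* The left inequality is Jensen's inequality for the operator inverse. For the right one, fix an operator $H\succeq\lambda I$ and a vector $u\neq0$, and put $f=H^{-1}u$. The Sherman–Morrison formula, Cauchy–Schwarz and Assumption 3.1 give
$$u^\top\big[H^{-1}-\mathbb E(H+\kappa mm^\top)^{-1}\big]u\ge\mathbb E\frac{\kappa(m^\top f)^2}{1+\kappa\|m\|^2/\lambda}\ge\frac{\kappa\|f\|_M^4}{\mathbb E[(m^\top f)^2(1+\kappa\|m\|^2/\lambda)]}\ge\|f\|_{M'}^2,$$
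where $M'=\kappa M/(1+\kappa R^2/\lambda)$. Thus
$$\mathbb E(H+\kappa mm^\top)^{-1}\preceq H^{-1}-H^{-1}M'H^{-1}\preceq(H+M')^{-1}.$$
Apply this to one sample at a time, conditioning on the others. The result is $Q\preceq\lambda(NM'+\lambda I)^{-1}=Q_{\lambda+\kappa R^2}$. ∎

**Proof of Theorem 4.2(i).** Let $\Psi=Q_\Lambda-Q$. By Lemma B.1,
$$0\preceq\Psi\preceq Q_\Lambda-Q_\lambda=(\Lambda-\lambda)\kappa NMK_\lambda^{-1}K_\Lambda^{-1}\preceq I.$$
It follows that
$$\|\Psi\theta^*\|_M^2\le\|M^{1/2}\Psi M^{1/2}\|\,\|\theta^*\|_\Psi^2\le\frac{2(\Lambda-\lambda)}N\|\theta^*\|^2=:\xi^2.\tag{5}$$

The error of $\theta_{\rm ls}(\lambda)$ is
$$\eta=(\kappa A+\lambda I)^{-1}\Big[-\lambda\theta^*+(1-\kappa)\sum_i|m_i^\top\theta^*|m_i+S\Big].$$
Changing the sign of $m_i$ leaves $A$ unchanged, so the middle term contributes zero to the mean. Hence $\mathbb E\eta=-Q\theta^*$. Given the features, $S$ has mean zero and covariance $\sigma^2A$. Therefore
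$$\mathbb E\langle\eta,K_\Lambda^{-1}S\rangle_M=\frac{\sigma^2}\kappa\operatorname{tr}\big(MK_\Lambda^{-1}(I-Q)\big)\ge\frac{\sigma^2}\kappa\operatorname{tr}\big(MK_\Lambda^{-1}(I-Q_\Lambda)\big)=V(\Lambda).\tag{6}$$
By (5), $\langle Q\theta^*,Q_\Lambda\theta^*\rangle_M\ge B(\Lambda)-\xi\sqrt{B(\Lambda)}$. Adding this to (6) gives
$$\mathbb E\langle\eta,Z_\Lambda\rangle_M\ge P(\Lambda)-\xi\sqrt{P(\Lambda)}.\tag{7}$$
Since $\mathbb E\|K_\Lambda^{-1}S\|_M^2=V(\Lambda)$, Cauchy–Schwarz applied to (6) and (7) proves both claims. ∎

**Remark B.2.** Let $\kappa<1$ and $\theta^*\ne0$. The same sign change shows that $(A+\lambda I)^{-1}\sum_iy_im_i$ has mean $\kappa H\theta^*$ for some $0\preceq H\preceq I$. Its bias $f=\theta^*-\kappa H\theta^*$ satisfies $\|f\|\le\|\theta^*\|$ and $f^\top\theta^*\ge(1-\kappa)\|\theta^*\|^2$. Choose $k$ with $\sum_{i>k}\theta_i^{*2}\le(1-\kappa)^2\|\theta^*\|^2/4$. Then $\|f\|_M\ge\sqrt{\mu_k}(1-\kappa)\|\theta^*\|/2$ for all $N$ and $\lambda$.

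### B.2 Matched Ridge: Proof of Theorem 4.2(ii)

We compare objective values, which avoids differentiating $\phi$. Abbreviate
$$K=K_\lambda,\qquad P=P(\lambda),\qquad \omega=R^2/\lambda,\qquad \nu=\sigma^2N\operatorname{tr}(MK^{-1}).$$
Then $\omega\le\tau$ and $\omega\nu\le\tau NP$. Define
$$D(m;\theta)=\Phi(m^\top\theta)-\Phi(m^\top\theta^*)-\phi(m^\top\theta^*)\,m^\top(\theta-\theta^*).$$
This is nonnegative and convex in $\theta$. By (1), $\mathbb ED(m;\theta)=\frac\kappa2\|\theta-\theta^*\|_M^2$. The estimator $\hat\theta=\theta_{\rm mr}(\lambda)$ minimizes
$$F_\lambda(\theta)=\sum_iD(m_i;\theta)-S^\top(\theta-\theta^*)+\frac\lambda2\|\theta\|^2.$$
The inequality $F_\lambda(\hat\theta)\le F_\lambda(\theta^*)$ gives $\mathbb E\|\hat\theta\|^2<\infty$ and $\mathbb E\sum_iD(m_i;\hat\theta)<\infty$. All expectations below are therefore finite.

Let $\Xi(\theta)=\sum_iD(m_i;\theta)-\frac{\kappa N}2\|\theta-\theta^*\|_M^2$. The function $F_\lambda-\Xi$ is quadratic, with Hessian $K$ and minimizer $\tilde\theta=\theta^*+Z_\lambda$. Since $F_\lambda(\hat\theta)\le F_\lambda(\tilde\theta)$,
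$$\mathcal E:=\mathbb E\|\hat\theta-\tilde\theta\|_K^2\le2\,\mathbb E\Xi(\tilde\theta)-2\,\mathbb E\Xi(\hat\theta).\tag{8}$$

**Step 1: the first term.** The vector $\tilde\theta'=\tilde\theta-\epsilon_1K^{-1}m_1$ is independent of the first sample, and $\mathbb E\|\tilde\theta'-\theta^*\|_M^2\le P$. Expand $D(m_1;\tilde\theta)$ around $\tilde\theta'$. The linear term has mean zero because $\mathbb E[\epsilon_1\mid m_1]=0$. Since $\phi$ is 1-Lipschitz, the remainder is at most
$$\tfrac12\epsilon_1^2(m_1^\top K^{-1}m_1)^2\le\frac{\epsilon_1^2\|m_1\|^2}{2\lambda}\,m_1^\top K^{-1}m_1.$$
Exchangeability and Assumption 3.1 now give, for every $\lambda>0$,
$$\mathbb E\Xi(\tilde\theta)\le\omega\nu/2.\tag{9}$$

**Step 2: stability.** Let $\hat\theta'$ be the estimator computed without the first sample. Put $h=\hat\theta-\hat\theta'$ and $g=\phi(m_1^\top\hat\theta')-\phi(m_1^\top\theta^*)$. Then $\nabla F_\lambda(\hat\theta')=-(\epsilon_1-g)m_1$, so strong convexity gives
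$$\lambda\|h\|^2\le(\epsilon_1-g)\,m_1^\top h.$$
Set
$$W=N\,\mathbb E[(\epsilon_1-g)m_1^\top h],\qquad H=N\mathcal R(\hat\theta),\qquad H'=N\mathcal R(\hat\theta'),\qquad Y=NP+\mathcal E.$$
Since $K\succeq NM/2$, we have $H\le4Y$. Moreover $N\mathbb E\|h\|^2\le W/\lambda$, $\mu_1\le R^2$ and $N\mathbb E[g^2\|m_1\|^2]\le R^2H'$. Hence
$$|\sqrt H-\sqrt{H'}|\le\sqrt{\omega W},\qquad N\,\mathbb E|g\,m_1^\top h|\le\sqrt{\omega WH'}.\tag{10}$$

The estimator $\hat\theta'$ is independent of the first sample. Using exchangeability and $\mathbb E[S^\top Z_\lambda]=\mathbb E\|S\|_{K^{-1}}^2=\nu$, we get
$$N\,\mathbb E[\epsilon_1m_1^\top h]=\mathbb E[S^\top(\hat\theta-\theta^*)]\le\nu+\sqrt{\nu\mathcal E}.$$
Thus $W\le\nu+\sqrt{\nu\mathcal E}+\sqrt{\omega WH'}$, which implies $W\le3\nu+\mathcal E+\omega H'$. For $\omega\le1/2$, (10) gives $\omega H'\le H+W/2$. Consequently $W\le6\nu+10Y$, and
$$\omega W\le16\tau Y,\qquad H'\lesssim Y.\tag{11}$$

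**Step 3: the second term.** Convexity gives $D(m_1;\hat\theta)\ge D(m_1;\hat\theta')+g\,m_1^\top h$. By exchangeability, (10) and (11),
$$\mathbb E\Xi(\hat\theta)\ge\frac\kappa2(H'-H)-\sqrt{\omega WH'}\ge-C\sqrt\tau\,Y.$$
Together with (8) and (9), this yields $\mathcal E\le C\sqrt\tau(NP+\mathcal E)$. For $c_0$ small enough, $\mathcal E\lesssim\sqrt\tau NP$. The claim follows from $K\succeq NM/2$. ∎

## C Proofs of the Effect of Graph Structure

### C.1 Proof of Theorem 4.3

**(a)** Let $\Lambda=\lambda+R^2/\delta$ and $\gamma=1/\Lambda$. Then $\gamma\kappa\mu_i\le\gamma R^2\le\delta$. Theorem 4.1 and Lemma A.2(ii) give
$$\mathcal R(\theta_{\rm sgd}(1/\Lambda))\le\frac{2P(\Lambda)}{(1-\delta)^5}+\frac{8R^2\|\theta^*\|^2}N.\tag{12}$$
Take square roots and apply Theorem 4.2(i). The coefficient of $R\|\theta^*\|/\sqrt{\delta N}$ is at most $2(1-\delta)^{-5/2}+\sqrt{8\delta}<14$.

**(b)** By Lemma A.1(i), it suffices to compare the values of $\mathcal R$. If $\mathcal R(\theta_{\rm ls})>\sigma^2/(4N)$, use (a) with $\delta=1/2$.

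Otherwise, note that the noise alone contributes $\sigma^2\mathbb E\|M^{1/2}(\kappa A+\lambda I)^{-1}A^{1/2}\|_F^2$ to $\mathcal R(\theta_{\rm ls})$. Also $\mathbb E\|\theta^*\|_A^2=N\|\theta^*\|_M^2$. Cauchy–Schwarz gives
$$\|\mathbb E\theta_{\rm ls}\|_M=\big\|\mathbb E(\kappa A+\lambda I)^{-1}\kappa A\theta^*\big\|_M\le\sqrt{N\mathcal R(\theta_{\rm ls})/\sigma^2}\;\|\theta^*\|_M\le\tfrac12\|\theta^*\|_M.$$
Hence $\mathcal R(\theta_{\rm ls})\ge\|\theta^*\|_M^2/4$. As $\gamma\to0$, the SGD iterates tend to zero in $L^2$, so $\inf_\gamma\mathcal R(\theta_{\rm sgd})\le\|\theta^*\|_M^2\le4\mathcal R(\theta_{\rm ls})$.

**(c)** Take any penalties $\lambda_N$, fix $\delta$, and put $\Lambda=\lambda_N+R^2/\delta$. If $\Lambda=o(N)$, then
$$P(\Lambda)\to0,\qquad NV(\Lambda)\to\sigma^2d/\kappa^2\in(0,\infty].$$
The first limit follows by dominated convergence, since the $i$-th term of $V(\Lambda)$ is at most $\sigma^2\mu_i/R^2$. In particular, (12) shows that tuned SGD is consistent. Passing to subsequences, there are three cases.

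*Case 1: $\lambda_N/N$ is bounded below.* Then $B(\Lambda)$ is bounded below, and so is the Ridge risk by Theorem 4.2(i). The ratio tends to zero.

*Case 2: $\lambda_N=o(N)$ and $d=\infty$.* Then $1/N=o(P(\Lambda))$. Inequality (7) and Lemma A.1(ii) give $\bar\Delta(\theta_{\rm ls})\ge(1-o(1))c_\kappa P(\Lambda)$. By (12), the ratio is at most $2(1-\delta)^{-5}+o(1)$.

*Case 3: $\lambda_N=o(N)$ and $d<\infty$.* Apply Lemma A.1(ii) with $Z=K_\Lambda^{-1}S$ and use (6). This gives $\bar\Delta(\theta_{\rm ls})\ge(1-o(1))c_\kappa\sigma^2d/(\kappa^2N)$. Run SGD with $\gamma=\delta/R^2$. Then $B_{\rm sgd}$ is exponentially small and $V_{\rm sgd}\le2(1-\delta)^{-4}\sigma^2d/(\kappa^2N)$. By the last statement of Theorem 4.1, the ratio is again at most $2(1-\delta)^{-5}+o(1)$.

Letting $\delta\to0$ proves (c).

**Sharpness.** Theorem 4.4 with $\kappa=1$ gives ratios arbitrarily close to 2. The risks there are much larger than $1/N$, so the remainder in (a) is negligible.

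For (b), take $\kappa=1$, $m=(s_1,s_2/\sqrt N)$ with independent uniform signs, and $\theta^*=(0,t)$. Then $R^2=1+1/N$. Let $k$ count the samples with $s_1=s_2$. As $\lambda\to0$, the conditional Ridge risk tends to $\frac{\sigma^2}2\big(\frac1k+\frac1{N-k}\big)$ when $0<k<N$. Otherwise the limit is at most $t^2+\sigma^2$, and this event has probability $2^{1-N}$. Since $\mathbb E[k^{-1};k\ge1]\le4/N$, we get $\inf_\lambda\mathcal R(\theta_{\rm ls})\le5\sigma^2/N$ for large $N$.

If $\gamma\le3$, then $B_{\rm sgd}\ge(1-3/N)^{2N}t^2/N\gtrsim t^2/N$. If $\gamma>3$, then $|w_1(\gamma)|\ge2^{n-1}$, so $V_{\rm sgd}$ is exponentially large. For large $N$ the ratio is therefore $\gtrsim t^2/\sigma^2$. ∎

### C.2 Proof of Theorem 4.4

In this subsection, constants may depend on the instance and on $\lambda_0$. Put $r_N=N^{-p/(p+q)}$. Since $p+q>1$, we have $r_N=o(N^{q-1})$.

**Step 1: the profiles.** As $T\to\infty$,
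$$\sum_i\mu_i\theta_i^{*2}f(T\mu_i)\sim c_*qT^{-p}\int_0^\infty f(u)u^{p-1}du,\qquad \sum_ig(T\mu_i)\sim qT^q\int_0^\infty g(u)u^{-q-1}du.\tag{13}$$
We use this for SGD with $(f,g)=(b^2,v)$. For Ridge we use it with $f=(1+u)^{-2}$, $g=u^2/(1+u)^2$ and $p<2$.

To prove (13), substitute $x=i/T^q$. After normalization, the sums are right-endpoint Riemann sums of $x^{-1-\beta p}f(x^{-\beta})$ and $g(x^{-\beta})$. Both functions are continuous and have decreasing integrable majorants on $(0,\infty)$, so dominated convergence applies. For $p\ge2$, Fatou's lemma shows instead that $T^p$ times the Ridge bias tends to infinity.

Call the two integrals in (13) $I$ and $J$. For Ridge they are beta integrals:
$$I_{\rm r}=\Gamma(p)\Gamma(2-p),\qquad J_{\rm r}=\Gamma(q)\Gamma(2-q).$$
For SGD, $b(u)^2=\mathbb Ee^{-u(t+t')}$ gives $I_{\rm s}=\Gamma(p)\,\mathbb E(t+t')^{-p}$. Also,
$$zv(2z)=\sum_{k=1}^4a_k(e^{-kz}-1+kz),\qquad (a_1,\dots,a_4)=(2,-1,2,-1).$$
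Two integrations by parts give
$$\int_0^\infty(e^{-kz}-1+kz)z^{-q-2}dz=\frac{k^{1+q}\,\Gamma(1-q)}{q(1+q)}.$$
Hence
$$J_{\rm s}=\frac{2^{-q}\Gamma(1-q)}{q(1+q)}\sum_ka_kk^{1+q}.$$
It follows that $I_{\rm s}/I_{\rm r}=\mathcal B(p)$ and $J_{\rm s}/J_{\rm r}=\mathcal V(q)$.

Finally,
$$\min_{T>0}\ q\Big(c_*IT^{-p}+\frac{\sigma^2JT^q}{\kappa^2N}\Big)=C_*\,I^{\frac q{p+q}}J^{\frac p{p+q}}\,r_N,\tag{14}$$
where $C_*$ does not depend on $I$ or $J$. The minimizer has order $N^{1/(p+q)}$, so it tends to infinity and is $o(N)$.

**Step 2: tuned SGD.** Put $T=\kappa N\gamma$. Suppose first that $\gamma\to0$ and $T\to\infty$. The function $b$ is decreasing, and $v(\tilde u)/v(u)\to1$ uniformly as $\tilde u/u\to1$. By Lemma A.2(ii) and (13), $B_{\rm sgd}+V_{\rm sgd}$ is asymptotic to the expression minimized in (14). Since $NV_{\rm sgd}\to\infty$, Theorem 4.1, (4) and Lemma A.1 give
$$\bar\Delta(\theta_{\rm sgd})\sim c_\kappa(B_{\rm sgd}+V_{\rm sgd}).$$

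No other stepsizes achieve risk $O(r_N)$. If $T$ is bounded, the bias is bounded below. If $\gamma\ge\gamma_0>0$, at least $(\gamma_0\kappa)^q(N^q-2^q)-1$ indices have $\gamma\kappa\mu_i\in[1/N,1/2]$. Each has $v_N\gtrsim1$ by Lemma A.2(ii), so $V_{\rm sgd}\gtrsim N^{q-1}$. Therefore
$$\inf_\gamma\bar\Delta(\theta_{\rm sgd})\sim c_\kappa C_*I_{\rm s}^{\frac q{p+q}}J_{\rm s}^{\frac p{p+q}}r_N.\tag{15}$$

**Step 3: bounded penalties are suboptimal.** Fix $\Lambda\ge2R^2$. We show that $\mathcal R(\theta_{\rm mr}(\lambda))\gtrsim N^{q-1}$ uniformly over $\lambda_0<\lambda\le\Lambda$, with a constant depending on $\Lambda$. For $\kappa=1$, Theorem 4.2(i) gives $\mathcal R\ge V(\Lambda+R^2)\gtrsim N^{q-1}$.

In general, let $\lambda_0>0$, $\hat\theta=\theta_{\rm mr}(\lambda)$ and $\tilde\theta=\theta^*+Z_\Lambda$. The minimum of the quadratic $F_\Lambda-\Xi$ is $\frac\Lambda2\|\theta^*\|^2-\frac12\|Z_\Lambda\|_{K_\Lambda}^2$. By (9), for some $c>0$ and all large $N$,
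$$\mathbb EF_\lambda(\hat\theta)\le\mathbb EF_\Lambda(\tilde\theta)\le\frac\Lambda2\|\theta^*\|^2-\frac{\sigma^2N}4\operatorname{tr}(MK_\Lambda^{-1})\le-cN^q.$$

On the other hand, $-F_\lambda(\hat\theta)\le S^\top(\hat\theta-\theta^*)-\frac{\lambda_0}2\|\hat\theta\|^2$. Use Cauchy–Schwarz on the first $k$ eigendirections. On the others, use $\mathbb ES=0$ and complete the square. This gives
$$cN^q\le\sqrt{\sigma^2Nk\,\mathcal R(\hat\theta)}+\frac{\sigma^2N}{2\lambda_0}\sum_{i>k}\mu_i.$$
Take $k=\lceil LN^q\rceil$. The last term is $O(L^{1-\beta}N^q)$, which is at most $cN^q/2$ for a large constant $L$. Hence $\mathcal R(\hat\theta)\gtrsim N^{q-1}$.

**Step 4: tuned Ridge.** By Step 3, any sequence of penalties with risk $O(r_N)$ has $\lambda\to\infty$. Put $T=\kappa N/\lambda$.

If $T\ge1$, both $\sigma^2\operatorname{tr}(MK_\lambda^{-1})$ and $V(\lambda)$ have order $T^q/N$. If $T\le1$, the first is bounded and $P(\lambda)\ge\|\theta^*\|_M^2/4$. In both cases $\tau=O(1/\lambda)$. Whenever $\lambda\to\infty$, Theorem 4.2(ii) therefore gives $\mathcal R(\theta_{\rm mr})\sim P(\lambda)$.

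Risk $O(r_N)$ then forces $T\to\infty$. When $\lambda$ and $T$ both diverge, Theorem 4.2(ii) and Lemma A.1 give $\bar\Delta(\theta_{\rm mr})\sim c_\kappa P(\lambda)$. For $p<2$, (13) and (14) yield the analogue of (15) with $I_{\rm r}$ and $J_{\rm r}$. For $p\ge2$, Step 1 gives $P(\lambda)/r_N\to\infty$. This proves the formula for $\rho$.

**Step 5: the threshold.** Let $1<p<2$ and $\ell(q)=\log\mathcal V(q)$. Then $\rho<1$ exactly when
$$\frac{\ell(q)}q<-\frac{\log\mathcal B(p)}p.\tag{16}$$
We have $\mathbb E(t+t')^{-p}\le\mathbb E(t+t')^{-1}=4\log(32/27)<0.68$. Convexity of $\log\Gamma$ gives $\Gamma(2-p)\ge e^{0.57(p-1)}$. Hence $\mathcal B(p)\le0.68^p$, and the right side of (16) exceeds $0.38$.

Let $g$ be the numerator of $\mathcal V$, so $g(1)=0$. Put
$$k(q)=\frac{g(q)}{1-q}=-\int_0^1g'(q+(1-q)s)\,ds.$$
The function
$$-g''(q)=4\cdot2^q\log^22-6(3/2)^q\log^2(3/2)-2^{1-q}\log^22$$
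is increasing on $[0,1]$, because $4\log^32>6\log^3(3/2)$. Its endpoint values lie in $[-0.03,1.89]$. Since $k'(q)=-\int_0^1(1-s)g''(q+(1-q)s)\,ds$, we get $-0.015\le k'\le0.945$. With $k(0)=2$, this gives $k\ge1.98$.

Also $(\log\Gamma)'(2+q)\ge(\log\Gamma)'(2)>0.42$. Therefore $\ell'<0.945/1.98-0.42<0.06$. At the endpoints,
$$\ell(0)=\log2,\qquad \ell(1)=\log\big(\tfrac92\log\tfrac43\big)\in(0.25,0.26).$$
It follows that $\ell>0.19$ and $q\ell'-\ell<0$ on $[0,1]$.

Thus $\ell(q)/q$ decreases strictly from $+\infty$ to a value below $0.26$. It crosses the right side of (16) exactly once, which defines $\beta^*(p)$. Finally, $\mathcal V(0)=2$ gives $\rho\to2$ as $\beta\to\infty$. ∎

### C.3 Proof of Theorem 4.5

**Upper bound.** The function $f(\mu)=1-b_N(\gamma\kappa\mu)$ is increasing and concave on $[0,\mu_1]$, with $f(0)=0$ and $0<f(\mu_1)\le1$. Choose $\lambda'\ge0$ so that $s(\mu)=\kappa N\mu/(\kappa N\mu+\lambda')$ satisfies $s(\mu_d)=f(\mu_1)$. For every $i$,
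$$1-s(\mu_i)\le1-f(\mu_i),\qquad s(\mu_i)\le\frac{\mu_i}{\mu_d}f(\mu_1)\le\chi f(\mu_i).$$
Lemma A.2(iii) and Theorem 4.1 give
$$P(\lambda')\le B_{\rm sgd}+\chi^2V_{\rm sgd}\le\chi^2\mathcal R(\theta_{\rm sgd}).$$

Take $\lambda=\lambda'+R^2/\delta$. The function $V$ is decreasing, and the calculation in (5) applies to $Q_\lambda-Q_{\lambda'}$. Hence
$$\sqrt{P(\lambda)}\le\sqrt{P(\lambda')}+R\|\theta^*\|\sqrt{2/(\delta N)}.$$
A termwise comparison gives $\sigma^2\operatorname{tr}(MK_\lambda^{-1})\le(1+\lambda/(N\mu_d))V(\lambda)$. Therefore $\tau\le2R^2/\lambda+R^2/(N\mu_d)\le3\delta$, and Theorem 4.2(ii) completes the proof.

**Lower bound.** Take $\theta^*=\sigma\chi\sqrt{d/N}\,e_1$, and let $N\to\infty$ with the feature law fixed. Then $R^2\|\theta^*\|^2/N=O(N^{-2})$.

If $N/\Lambda\le\chi$, then $B(\Lambda)\ge\sigma^2d/(4N)$. Otherwise every $u_i\ge1$, and $V(\Lambda)\ge\sigma^2d/(4N)$. Theorem 4.2(i) with $\Lambda=\lambda+R^2$ gives
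$$\inf_\lambda\mathcal R(\theta_{\rm ls}(\lambda))\ge(1-o(1))\frac{\sigma^2d}{4N}.$$

For SGD take $\gamma=4\log(e\chi)/N$. Since $\beta\le1/4$, we have $\sum_i\mu_i^2\le2d/\chi^2$. For large $N$, Lemma A.2(ii) gives
$$B_{\rm sgd}\le\frac{\sigma^2d}{N\chi^2},\qquad V_{\rm sgd}\lesssim\frac{\sigma^2d\log^2(e\chi)}{N\chi^2}.$$
Theorem 4.1 now yields the stated ratio. ∎
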